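# MULTIPLIER RULES IN VECTOR OPTIMIZATION UNDER A REGULARITY CONDITION WITH OPTIMAL CONSTANT

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** On étudie les minima faibles d'un problème vectoriel dans un espace de Banach, avec une contrainte $p(x)\in K$, où $K$ est convexe fermé et $p$ continûment différentiable au point considéré. Les autres données vérifient les hypothèses de différentiabilité et d'intériorité de Malivert. On associe aux contraintes linéarisées un défaut $\theta\in[0,1]$. Si $\theta<1/2$, ou si $\theta<1$ dans le cas hilbertien, on obtient une règle de multiplicateurs avec une normale limite. Sous une hypothèse de continuité des cônes, cette normale provient d'un multiplicateur de Lagrange. Les deux constantes sont optimales.

**ABSTRACT.** We study weak minima of a vector problem in a Banach space with a constraint $p(x)\in K$, where $K$ is closed and convex and $p$ is continuously differentiable at the solution. The other data satisfy Malivert's differentiability and interiority assumptions. A defect $\theta\in[0,1]$ is attached to the linearized constraints. If $\theta<1/2$, or $\theta<1$ in a Hilbert space, a multiplier rule holds with a limiting normal. Under a cone continuity assumption this normal is given by a Lagrange multiplier. Both constants are optimal. The result contains the rules based on Robinson's condition and on cone continuity in finite dimension, and it gives a constant rank rule in which neither the kernel nor the range has to be complemented.

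**1. Introduction.** The multiplier rule of [Malivert, Th. 3.5] concerns vector problems with nonsmooth objective and inequality constraint and with an equation $p(x)=0$. It rests on a condition, (R1), which says that the strictly feasible directions of the linearized problem are tangent to the feasible set. That paper verifies (R1) when $p$ is continuously differentiable with surjective derivative. If the range of the derivative is a proper closed subspace, a Fritz John rule holds trivially, and the real question is whether tangent directions exist.

Three main kinds of conditions on the derivatives are known to give multipliers. The first is surjectivity, extended to constraints $p(x)\in K$ in [Robinson] and [Zowe/Kurcyusz]. The second is constant rank [Janin]. In Banach spaces it has been treated for finitely many constraints [Bednarczuk/Leśniewski/Rutkowski], and for operator equations whose derivative has complemented kernel and range [Ma], [Blot]. The third is the cone continuity property of [Andreani/Martínez/Ramos/Silva]. For nonlinear programs in $\mathbf R^n$ it is weaker than the other two, and it allows one to pass to the limit in asymptotic Kuhn-Tucker conditions (see [Giorgi/Jiménez/Novo] for such conditions with several objectives). For nonconvex problems in infinite dimension, the asymptotic conditions have been obtained from reflexivity and weak sequential closedness [Börgens/Kanzow/Mehlitz/Wachsmuth], or from a uniform lower semicontinuity assumption [Kruger/Mehlitz].

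We give a condition which involves only $p'$ and the normals to $K$, and which applies in every Banach space. It bounds the distance $\theta$ from the weak\*-small linearized normals to those having bounded multipliers. For $p$ continuously differentiable at the solution and $\theta<1/2$ (or $\theta<1$ in a Hilbert space), we prove a limiting multiplier rule, which becomes exact under cone continuity. One has $\theta=0$ under Robinson's condition, under constant rank and in finite dimension, so these three cases follow from one theorem. Two of its consequences seem to be new even for a smooth scalar objective. The constant rank rule needs no direct factor. The cone continuity rule, with continuity taken in norm, holds in all Banach spaces for finitely many inequalities together with an equation whose derivative has closed range. Our hypotheses differ from those of the last two papers cited, and we do not claim to contain their results.

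The tangent directions are constructed in Section 2 and the multiplier rule is derived in Section 3. Section 4 shows that neither constant can be improved.

Throughout, $X,W$ are real Banach spaces and $Y,Z$ are normed spaces, ordered by proper closed convex cones $C,D$ with nonempty interiors. The set $\Omega\subset X$ is convex with nonempty interior, and $K\subset W$ is any nonempty closed convex set. Given $f:X\to Y$, $g:X\to Z$ and $p:X\to W$, we put $P=p^{-1}(K)$ and consider
$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\Omega\cap P\mid g(x)\in-D\}.\tag{$\mathcal P$}$$
Malivert's problem is the case $K=\{0\}$. Smooth inequalities for cones without interior, and closed convex constraint sets without interior, can be included in the constraint $p(x)\in K$.

We fix $x_0\in S$ and put $k_0=p(x_0)$. The point $x_0$ is a *local weak minimum* if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. We write $T_xA$ for the contingent cone, $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, and $B(y,\rho)=y+\rho B$. The cones of continuous functionals nonnegative on $C$ and $D$ are $C^*$ and $D^*$, and $D^*_{x_0}=\{\mu^*\in D^*\mid\mu^*g(x_0)=0\}$.

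We always suppose that $p$ is *continuously differentiable at* $x_0$: it has a Gâteaux derivative $p'(x)\in\mathcal L(X,W)$ near $x_0$, and $p'$ is norm continuous at $x_0$. We fix $\delta_0>0$ such that $p'$ exists and is bounded on $B(x_0,\delta_0)$. Then $p$ is Lipschitz on this ball.

Following [Malivert], let $f'(x_0,h)$ be the set of $y\in Y$ such that, for each neighborhood $U$ of $0$,
$$t^{-1}[f(x_0+tv)-f(x_0)]\in y+U-C$$
for all $(t,v)$ near $(0^+,h)$. One has $f'(x_0,h)+C=f'(x_0,h)$ and $f'(x_0,sh)=sf'(x_0,h)$ for $s>0$. The mapping $f$ is *regularly lower uniformly differentiable* at $x_0$ if $f'(x_0,\cdot)$ has nonempty values and a convex graph. We suppose that $f$ has this property, and that $g$ has it with respect to $D$. This covers Fréchet differentiable mappings and the regularly locally convex mappings of [Malivert], for which $g'(x_0,h)=g'(x_0)\cdot h+D$. Put
$$E_f=\{(h,y)\mid y\in f'(x_0,h)+\operatorname{int}C\},$$
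and define $E_g$ likewise. An open cone need not contain $0$. The first lemma is a variant of [Malivert, Lemma 1.4].

**1.1 LEMMA.** *The set $E_f$ is an open convex cone. If $(h,y)\in E_f$, then $t^{-1}[f(x_0+tv)-f(x_0)]\in y-\operatorname{int}C$ for $(t,v)$ near $(0^+,h)$. The same holds for $g$.*

**PROOF:** Clearly $E_f$ is a convex cone. Write $y=y_0+2e$ with $y_0\in f'(x_0,h)$ and $e\in\operatorname{int}C$, and take $U=e-\operatorname{int}C$. For small $t$ and for $v$ in an open neighborhood $V$ of $h$, the difference quotient lies in $y_0+e-C\subset y-\operatorname{int}C$. It follows that $y_0+e\in f'(x_0,v)$ for all $v\in V$. Thus $E_f$ contains the neighborhood $V\times(y_0+e+\operatorname{int}C)$ of $(h,y)$. $\square$

Let $\Omega_0=\bigcup_{s>0}s(\operatorname{int}\Omega-x_0)$, whose closure is $T_{x_0}\Omega$. We introduce the open convex cones, possibly empty,
$$H=\{h\in\Omega_0\mid(h,\alpha g(x_0))\in E_g\text{ for some }\alpha\in\mathbf R\},\qquad\Delta=\{h\in H\mid(h,0)\in E_f\}.$$
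By the bipolar theorem, $\operatorname{int}D+\mathbf Rg(x_0)$ is the interior of $\{z\mid\mu^*z\ge0\text{ for all }\mu^*\in D^*_{x_0}\}$. Hence, in the setting of [Malivert], condition (R1) reads
$$H\cap\ker p'(x_0)\subset T_{x_0}S.\tag{R1}$$

**1.2 LEMMA.** *One has $H\cap T_{x_0}P\subset T_{x_0}S$. If $x_0$ is a local weak minimum, then $\Delta\cap T_{x_0}P=\emptyset$.*

**PROOF:** Let $h\in H$ and $x_n=x_0+t_nv_n\in P$, with $t_n\to0^+$ and $v_n\to h$. For large $n$, convexity gives $x_n\in\Omega$, and Lemma 1.1 gives
$$g(x_n)\in(1+\alpha t_n)g(x_0)-\operatorname{int}D\subset-D.$$
So $x_n\in S$. If $h\in\Delta$, we also get $f(x_n)-f(x_0)\in-\operatorname{int}C$ for large $n$. $\square$

**2. A regularity condition on the linearized normals.** For $k\in K$ let $N(k)$ be the cone of all $\nu^*\in W^*$ which are nonpositive on $K-k$. For $0<\delta\le\delta_0$ the sets
$$U_\delta=\{(x,k)\in X\times K\mid\|x-x_0\|\le\delta,\ \|p(x)-k\|\le\delta\}$$
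form a base of neighborhoods of $(x_0,k_0)$ in $X\times K$. The *linearized normals* at $(x,k)$, and those among them which have a multiplier of norm at most $c$, form the sets
$$M(x,k)=\{\nu^*p'(x)\mid\nu^*\in N(k)\},\qquad M_c(x,k)=\{\nu^*p'(x)\mid\nu^*\in N(k),\ \|\nu^*\|\le c\}.$$

The *defect* $\theta(x_0)$ is the infimum of the numbers $\theta>0$ for which there exist $c>0$, $\delta\in(0,\delta_0]$ and a weak\* neighborhood $O$ of $0$ in $X^*$ such that
$$M(x,k)\cap B^*\cap O\subset M_c(x,k)+\theta B^*\qquad\text{for all }(x,k)\in U_\delta.\tag{2.1}$$
Since $0\in M_c(x,k)$, we always have $\theta(x_0)\le1$. Our regularity condition is
$$\theta(x_0)<\tfrac12,\qquad\text{or}\qquad X\text{ is a Hilbert space and }\theta(x_0)<1.\tag{R2}$$
The definition combines two known ideas. One is normal compactness, which asks that weak\*-small normals be small in norm (see [Mordukhovich]). The other is the boundedness of multipliers, used in finite dimension in [Gfrerer/Mordukhovich].

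Consider the weak\* limits of all bounded nets $\xi_i\in M(x_i,k_i)$ with $k_i\in K$ and $(x_i,k_i)\to(x_0,k_0)$. The weak\* closure of this set of limits is a cone, not necessarily convex, which we denote by $\widehat M$. It contains $M^0:=M(x_0,k_0)$. By *cone continuity* we mean
$$\widehat M=M^0.\tag{R3}$$
For (R3) it is enough that all the limits above lie in $M^0$, because the convex set $M^0$ is then weak\* closed by the Krein-Šmulian theorem. For a nonlinear program in $\mathbf R^n$, (R3) is the property of [Andreani/Martínez/Ramos/Silva].

Put $r(x)=\operatorname{dist}(p(x),K)$. We first show how to move without increasing $r$. The lemma is a form of the multidirectional mean value inequality [Clarke/Ledyaev], and we prove the version that we need.

**2.1 LEMMA.** *Let $\Gamma\subset X$ be nonempty, closed, bounded and convex. Let $\tau>0$, $z+[0,\tau]\Gamma\subset B(x_0,\delta_0)$ and $\sigma>r(z)$. Suppose that $\inf_\Gamma\xi\le0$ whenever*
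$$\xi\in M(x,k),\qquad x\in z+[0,\tau]\Gamma,\qquad k\in K,\qquad\|p(x)-k\|<\sigma.$$
*Then $\inf\{r(x)\mid x\in z+\tau\Gamma\}\le r(z)$.*

**PROOF:** Take $k_1\in K$ and $\eta>0$ with $\|p(z)-k_1\|+2\eta\tau<\sigma$. The set
$$\Sigma=\{(t,x,k)\mid0\le t\le\tau,\ x\in z+t\Gamma,\ k\in K\}$$
is complete for the sum metric. The function $\Phi(t,x,k)=\|p(x)-k\|-2\eta t$ is continuous and bounded below on it. Let $b$ be an upper bound of $1+\|w\|+\|p'(x)w\|+\eta$ for $w\in\Gamma$ and $x\in B(x_0,\delta_0)$. The variational principle [Ekeland] gives a point $\omega=(t,x,k)\in\Sigma$ which minimizes $\Phi+\frac{\eta}{2b}\operatorname{dist}(\cdot,\omega)$ and satisfies $\Phi(\omega)\le\Phi(0,z,k_1)$. In particular
$$\|p(x)-k\|\le\|p(z)-k_1\|+2\eta\tau<\sigma.\tag{2.2}$$

The closure of the convex set $p'(x)\Gamma-\mathbf R^+(K-k)$ contains $0$. Otherwise some $\nu^*\in W^*$ would be at least $1$ on this set. We would then have $\nu^*\in N(k)$ and $\inf_\Gamma\nu^*p'(x)\ge1$, against the hypothesis. So there are $w\in\Gamma$ and $y\in\mathbf R^+(K-k)$ with $\|p'(x)w-y\|\le\eta$.

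Suppose $t<\tau$. For small $s>0$ the point $(t+s,x+sw,k+sy)$ belongs to $\Sigma$, by convexity of $\Gamma$ and $K$. Its distance from $\omega$ is at most $bs$, and the value of $\Phi$ there is at most $\Phi(\omega)-\eta s+o(s)$. This contradicts the choice of $\omega$. Hence $t=\tau$, and the lemma follows from (2.2) on letting $\eta\to0$ and $\|p(z)-k_1\|\to r(z)$. $\square$

Call a ball *almost feasible* if the infimum of $r$ on it is $0$. In infinite dimension such a ball may be far from $P$ compared with its radius. The main step is to show that (R2) prevents this.

**2.2 PROPOSITION.** *Under (R2) there exist $\Lambda,\delta>0$ such that every almost feasible ball $B(y,\rho)$ with $\rho>0$ and $\|y-x_0\|+(\Lambda+2)\rho\le\delta$ satisfies $P\cap B(y,\Lambda\rho)\ne\emptyset$.*

**PROOF:** Put $\gamma=1$ if $X$ is a Hilbert space and $\gamma=2$ otherwise. Choose $\theta<1/\gamma$ and $c,\delta,O$ satisfying (2.1). We may suppose that $O=\{\xi\mid|\xi e_j|\le1,\ j=1,\dots,m\}$ with $e_j\in X$. Set
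$$Q=\operatorname{conv}\{\pm e_1,\dots,\pm e_m\},\qquad b=3+2\max_j\|e_j\|.$$
Choose $\beta\in(\gamma\theta,1)$, then $\tau\in(0,1/b]$ and $\varepsilon\in(0,1)$ with
$$\gamma\theta+2\tau b+8c\varepsilon\le\beta,\tag{2.3}$$
and finally $\kappa\in(1-\tau+\tau\beta,1)$. After decreasing $\delta$, the mean value inequality gives
$$\|p(x')-p(x)-p'(x)(x'-x)\|\le\varepsilon\|x'-x\|\qquad\text{for }x,x'\in B(x_0,\delta).\tag{2.4}$$

We claim that *if $B(y,\rho)$ is almost feasible and $\|y-x_0\|+2\rho\le\delta$, then there is an almost feasible ball $B(y',\kappa\rho)$ with $\|y'-y\|\le\rho$.*

Take $z_n\in B(y,\rho)$ with $r(z_n)\le\varepsilon\rho$ and $r(z_n)\to0$. The closed convex hull of the $z_n$ contains a point $a$ such that
$$\|a-z_n\|\le\gamma\rho\qquad\text{for all }n.$$
In general take $a=z_1$. In a Hilbert space take the projection of $y$ onto this hull. If $a'=\sum\alpha_nz_n$ is a finite convex combination, (2.4) with $x=a'$ gives $\|\sum\alpha_np(z_n)-p(a')\|\le2\varepsilon\rho$. Since $K$ is convex, $r(a')\le3\varepsilon\rho$. By continuity,
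$$r(a)\le3\varepsilon\rho.\tag{2.5}$$

We apply Lemma 2.1 at $z_n$, with $\sigma=2\varepsilon\rho$ and
$$\Gamma_n=(a-z_n)+2\rho Q+\beta\rho B.$$
This set is closed, convex and contained in $b\rho B$. Let $x\in z_n+[0,\tau]\Gamma_n$ and $k\in K$ with $\|p(x)-k\|<2\varepsilon\rho$. Then $\|x-z_n\|\le\tau b\rho\le\rho$, so that $(x,k)\in U_\delta$ and $\|a-x\|\le(\gamma+\tau b)\rho\le3\rho$. By homogeneity it suffices to check $\inf_{\Gamma_n}\xi\le0$ for $\xi\in M(x,k)$ of norm $1$.

If $\xi\notin O$, then $\min_Q\xi<-1$ and $\inf_{\Gamma_n}\xi\le\gamma\rho-2\rho\le0$.

If $\xi\in O$, write $\xi=\nu^*p'(x)+\zeta$ with $\nu^*\in N(k)$, $\|\nu^*\|\le c$ and $\|\zeta\|\le\theta$. Since $\nu^*$ is normal to $K$ at $k$, we have $\nu^*(p(a)-k)\le c\,r(a)$. From (2.4) and (2.5),
$$\nu^*p'(x)(a-x)\le c\,r(a)+c\|k-p(x)\|+c\varepsilon\|a-x\|\le8c\varepsilon\rho.$$
Using (2.3) and $\theta<1$, we obtain
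$$\xi(a-z_n)=\xi(a-x)+\xi(x-z_n)\le8c\varepsilon\rho+\theta(\gamma+\tau b)\rho+\tau b\rho\le\beta\rho.$$
Hence $\inf_{\Gamma_n}\xi\le\xi(a-z_n)-\beta\rho\le0$ in this case too.

The lemma now provides points
$$z_n'\in(1-\tau)z_n+\tau a+2\tau\rho q_n+\tau\beta\rho B,\qquad q_n\in Q,$$
with $r(z_n')\to0$. As $Q$ is compact, we may suppose that $q_n\to q\in Q$. Put $y'=(1-\tau)y+\tau a+2\tau\rho q$. Since $a\in B(y,\rho)$, we have $\|y'-y\|\le\tau b\rho\le\rho$. Moreover
$$\limsup_n\|z_n'-y'\|\le(1-\tau+\tau\beta)\rho<\kappa\rho.$$
This proves the claim.

Let $\Lambda=1/(1-\kappa)$. If $\|y-x_0\|+(\Lambda+2)\rho\le\delta$, the claim can be applied indefinitely. It gives almost feasible balls $B(y_j,\kappa^j\rho)$ with $y_0=y$ and $\|y_{j+1}-y_j\|\le\kappa^j\rho$. Their centers converge to a point of $B(y,\Lambda\rho)$ at which $r$ vanishes. This point belongs to $P$, since $K$ is closed. $\square$

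**2.3 THEOREM.** *Suppose (R2). Let $G\subset X$ be a nonempty compact convex set such that $\min_G\xi\le0$ for every $\xi\in\widehat M$. Then $G\cap T_{x_0}P\ne\emptyset$. If (R3) also holds, then*
$$T_{x_0}P=\{h\in X\mid p'(x_0)h\in T_{k_0}K\}.\tag{2.6}$$
*In particular, for $K=\{0\}$, conditions (R2) and (R3) imply (R1).*

**PROOF:** Let $\varepsilon>0$. There is $\sigma\in(0,\delta_0]$ such that $\min_G\xi\le\varepsilon$ for all $(x,k)\in U_\sigma$ and $\xi\in M(x,k)\cap B^*$. Otherwise the weak\* compactness of $B^*$ would give an element of $\widehat M$ which is at least $\varepsilon$ on $G$.

Thus, for every small $t>0$, Lemma 2.1 applies with $z=x_0$, $\tau=t$ and $\Gamma=G+\varepsilon B$. It shows that the infimum of $r$ on $x_0+t(G+\varepsilon B)$ is $0$. Cover $G$ by finitely many balls of radius $\varepsilon$ centered in $G$. For one of their centers $h$, the ball $B(x_0+th,2\varepsilon t)$ is almost feasible. If $t$ is small enough, Proposition 2.2 gives
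$$P\cap B(x_0+th,2\Lambda\varepsilon t)\ne\emptyset.$$
Do this for $\varepsilon=1/n$, with $t_n\le1/n$. Since $\Lambda$ does not depend on $\varepsilon$, every cluster point of the corresponding centers $h_n\in G$ belongs to $T_{x_0}P$.

Under (R3), the inclusion $\supset$ in (2.6) follows by taking $G=\{h\}$. The other inclusion holds because $p$ is Fréchet differentiable at $x_0$. The last assertion follows from Lemma 1.2. $\square$

We turn to the verification of (R2) and (R3).

**2.4 PROPOSITION.** *Suppose that, for some $c$ and $\delta$,*
$$M(x,k)\cap B^*\subset M_c(x,k)\qquad\text{for all }(x,k)\in U_\delta.\tag{2.7}$$
*Then $\theta(x_0)=0$ and (R3) holds. Condition (2.7) is satisfied in each of the following cases:*

*(i) Robinson's condition holds, that is, $0\in\operatorname{int}(K-k_0-p'(x_0)X)$.*

*(ii) $K=\{0\}$ and there is $c$ such that, for all $x$ near $x_0$,*
$$\operatorname{dist}(v,\ker p'(x))\le c\|p'(x)v\|\qquad\text{for all }v\in X.\tag{2.8}$$

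**PROOF:** Clearly (2.7) gives $\theta(x_0)=0$. A bounded net $\xi_i\in M(x_i,k_i)$ with $(x_i,k_i)\to(x_0,k_0)$ can eventually be written as $\nu_i^*p'(x_i)$, with $\nu_i^*\in N(k_i)$ bounded. A subnet of $(\nu_i^*)$ converges weak\* to some $\nu^*\in N(k_0)$, and along it $\xi_i\to\nu^*p'(x_0)$ weak\*. This gives (R3).

In case (i), the Robinson-Ursescu open mapping theorem gives $\rho>0$ such that $K-k_0-p'(x_0)B$ contains the ball of radius $\rho$ about $0$. For $\nu^*\in N(k)$ and $(x,k)$ near $(x_0,k_0)$ it follows that
$$\rho\|\nu^*\|\le\nu^*(k-k_0)+\|\nu^*p'(x_0)\|\le\tfrac\rho2\|\nu^*\|+\|\nu^*p'(x)\|.$$
So (2.7) holds with $c=2/\rho$.

In case (ii), each $\xi\in M(x,0)\cap B^*$ vanishes on $\ker p'(x)$, so $|\xi v|\le c\|p'(x)v\|$ for all $v$. By the Hahn-Banach theorem, $\xi=\nu^*p'(x)$ with $\|\nu^*\|\le c$. $\square$

**2.5 REMARK.** Condition (2.8) is a constant rank condition which does not refer to complements. The rank hypothesis of [Ma] and [Blot] is that $p'(x_0)X$ is closed with a closed complement $W'$, and that $p'(x)X\cap W'=\{0\}$ near $x_0$. It implies (2.8). Indeed, let $\pi$ be the projection onto $p'(x_0)X$ along $W'$. Near $x_0$ the operators $\pi p'(x)$ are uniformly open onto $p'(x_0)X$, and $\ker\pi p'(x)=\ker p'(x)$. Those papers also assume that $\ker p'(x_0)$ is complemented, which we do not need.

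**2.6 PROPOSITION.** *Let $W=W_1\times W_2$, $p=(p_1,p_2)$ and $K=\{0\}\times K_2$. Suppose that $p_1'(x_0)$ has closed range, and let $X_0$ be its kernel.*

*(i) If $\dim X_0<\infty$, then $\theta(x_0)=0$. In particular, taking $W_1=\{0\}$, the defect vanishes whenever $\dim X<\infty$.*

*(ii) Suppose that $\dim W_2<\infty$, that $M^0$ is norm closed (which is automatic if $K_2$ is polyhedral), and that*
$$\sup\{\operatorname{dist}(\xi,M^0)\mid\xi\in M(x,k)\cap B^*\}\to0\quad\text{as }(x,k)\to(x_0,k_0)\text{ in }X\times K.\tag{2.9}$$
*Then $\theta(x_0)=0$ and (R3) holds.*

**PROOF:** Let $\xi\in B^*$, and let $\zeta$ be a norm preserving extension of $\xi|_{X_0}$ to $X$. Since the range of $p_1'(x_0)$ is closed, $\xi-\zeta=\nu_1^*p_1'(x_0)$ with $\|(\nu_1^*,0)\|\le c$, where $c$ does not depend on $\xi$. As $(\nu_1^*,0)\in N(k)$ for every $k\in K$,
$$\operatorname{dist}(\xi,M_c(x,k))\le\|\xi|_{X_0}\|+c\|p'(x)-p'(x_0)\|.\tag{2.10}$$
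If $\dim X_0<\infty$, then $\xi\mapsto\|\xi|_{X_0}\|$ is weak\* continuous, and (i) follows.

In case (ii), $M^0$ is the inverse image, under the restriction map $X^*\to X_0^*$, of a cone $J$ lying in a finite dimensional subspace. If $K_2$ is polyhedral, $J$ is finitely generated and hence closed. In general $J$ is closed because $M^0$ is closed and restriction is a quotient map. So $J$, and with it $M^0$, is weak\* closed. The sets $M^0+\varepsilon B^*$ are then weak\* closed too. By (2.9), every limit of a bounded net in the definition of $\widehat M$ lies in all these sets, and hence in $M^0$. This gives (R3).

Since $J$ is finite dimensional, there are $e_1,\dots,e_m\in X_0$ such that $\|\xi'|_{X_0}\|\le\max_j|\xi'e_j|$ for all $\xi'\in M^0$. If $\operatorname{dist}(\xi,M^0)<\varepsilon$ and $\max_j|\xi e_j|\le\varepsilon$, it follows that
$$\|\xi|_{X_0}\|\le\varepsilon\,(2+\max_j\|e_j\|).$$
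Together with (2.9) and (2.10), this gives $\theta(x_0)=0$. $\square$

**2.7 REMARK.** Conditions (R2) and (R3) do not imply an error bound $\operatorname{dist}(x,P)\le c\,r(x)$. Let $\ell_1,\ell_2\in X^*$ be independent, and consider at $x_0=0$ the constraints
$$\ell_1x\le0,\qquad(\ell_1x+(\ell_2x)^2)^3\le0.$$
Here $M^0=\mathbf R^+\ell_1$, and $M(x,k)$ lies in the cone generated by $\ell_1$ and $\ell_1+2(\ell_2x)\ell_2$. So Proposition 2.6 (ii) applies. But if $\ell_1v=0$ and $\ell_2v=1$, then $r(sv)=s^6$, whereas $\operatorname{dist}(sv,P)$ is of order $s^2$.

**3. Necessary conditions of optimality.** We use a separation argument of Farkas type, modelled on [Malivert, Th. 3.3]. It is carried out in $X\times Y\times Z$, so that no assumption on the range of $p'(x_0)$ appears.

**3.1 LEMMA.** *Let $L\subset X$ be a convex cone with $0\in L$ and $L\cap\Delta=\emptyset$. Then there is a nonzero triple $(\lambda^*,\mu^*,\xi)\in C^*\times D^*_{x_0}\times X^*$ such that $\xi\le0$ on $L$ and*
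$$\lambda^*y+\mu^*z+\xi h\ge0\qquad\text{for all }h\in T_{x_0}\Omega,\ y\in f'(x_0,h),\ z\in g'(x_0,h).\tag{3.1}$$
*If $L\cap H\ne\emptyset$, one can take $\lambda^*\ne0$.*

**PROOF:** By Lemma 1.1, the set
$$E=\{(h,y,z)\mid h\in\Omega_0,\ (h,y)\in E_f,\ (h,z)\in E_g\}$$
is a nonempty open convex cone. It does not meet the convex cone $L\times\{0\}\times\mathbf Rg(x_0)$. Hence some continuous functional $(h,y,z)\mapsto\xi h+\lambda^*y+\mu^*z$ is positive on $E$ and nonpositive on the second cone. Thus $\xi\le0$ on $L$ and $\mu^*g(x_0)=0$. Since $E+(\{0\}\times C\times D)\subset E$, we have $\lambda^*\in C^*$ and $\mu^*\in D^*$.

Let $h,y,z$ be as in (3.1), and take $e\in\operatorname{int}C$, $d\in\operatorname{int}D$ and $\varepsilon>0$. The sets $E_f,E_g$ are open and $h$ lies in the closure of $\Omega_0$. So $(h,y+\varepsilon e,z+\varepsilon d)$ lies in the closure of $E$. Letting $\varepsilon\to0$ gives (3.1).

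If $h\in L\cap H$, then $(h,y,\alpha g(x_0))\in E$ for some $y$ and $\alpha$. Hence $\lambda^*y>-\xi h\ge0$, and $\lambda^*\ne0$. $\square$

We can now prove the main result.

**3.2 THEOREM.** *Let $x_0$ be a local weak minimum of $(\mathcal P)$. Suppose that $f$ and $g$ are regularly lower uniformly differentiable at $x_0$ and that $p$ is continuously differentiable at $x_0$. Suppose that $\theta(x_0)<1/2$, or that $X$ is a Hilbert space and $\theta(x_0)<1$. Then:*

*(i) There is a nonzero triple $(\lambda^*,\mu^*,\xi)\in C^*\times D^*_{x_0}\times\widehat M$ satisfying (3.1).*

*(ii) If some $h\in H$ satisfies $\xi'h\le0$ for all $\xi'\in\widehat M$, one can take $\lambda^*\ne0$ in (i).*

*(iii) If (R3) holds, there is $(\lambda^*,\mu^*,\nu^*)\in C^*\times D^*_{x_0}\times N(k_0)$ with $(\lambda^*,\mu^*,\nu^*p'(x_0))\ne(0,0,0)$ such that*
$$\lambda^*f'(x_0,h)+\mu^*g'(x_0,h)+\nu^*p'(x_0)h\subset\mathbf R^+\qquad\text{for all }h\in T_{x_0}\Omega.$$
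*If moreover $p'(x_0)h\in T_{k_0}K$ for some $h\in H$, one can take $\lambda^*\ne0$.*

**PROOF:** We first find $\xi_0\in\widehat M$ which is positive on $\Delta$. If $\Delta=\emptyset$, take $\xi_0=0$. Otherwise choose $h_0$ and $\rho>0$ with $B(h_0,\rho)\subset\Delta$.

Let $F$ be a finite subset of $\Delta$ containing $h_0$. By Lemma 1.2, the compact convex set $\operatorname{conv}F$ does not meet $T_{x_0}P$. By Theorem 2.3, some $\xi_F\in\widehat M$ is positive on $F$. We normalize it by $\xi_Fh_0=1$. For $v\ne0$ we have $|\xi_Fv|\le\|v\|/\rho$ as soon as $F$ contains the two points $h_0\pm\rho v/\|v\|$.

Order the sets $F$ by inclusion, and take an ultrafilter finer than the filter of tails. Along it, $\xi_F$ converges pointwise to a linear functional $\xi_0$ of norm at most $1/\rho$. Since $\widehat M$ is weak\* closed, $\xi_0\in\widehat M$. We have $\xi_0h_0=1$ and $\xi_0\ge0$ on the open set $\Delta$. Hence $\xi_0>0$ on $\Delta$.

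Apply Lemma 3.1 to $L=\{h\mid\xi_0h\le0\}$. A functional which is nonpositive on $L$ is a nonnegative multiple of $\xi_0$, so it belongs to $\widehat M$. This proves (i). The vector $h$ in (ii) belongs to $L\cap H$, which proves (ii). Under (R3) we have $\widehat M=\{\nu^*p'(x_0)\mid\nu^*\in N(k_0)\}$, so (iii) follows from (i) and (ii). $\square$

When $p(x)\in K$ is the only constraint, we take $\Omega=X$, $Z=\mathbf R$, $D=\mathbf R^+$ and $g\equiv-1$. Then $0\in H$, so the theorem always gives $\lambda^*\ne0$.

Propositions 2.4 and 2.6 give the following consequence, in whose statement the defect does not appear.

**3.3 COROLLARY.** *Let $x_0$ be a local weak minimum, and let $f,g,p$ satisfy the differentiability assumptions of Theorem 3.2. The conclusions of Theorem 3.2 (iii) hold in each of the following cases:*

*(a) the multipliers are bounded in the sense of (2.7), as happens under Robinson's condition;*

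*(b) $K=\{0\}$ and the constant rank condition (2.8) holds;*

*(c) the constraint $p(x)\in K$ consists of finitely many scalar inequalities and of an equation whose derivative at $x_0$ has closed range, and (2.9) holds.*

**3.4 REMARK.** Let $K=\{0\}$ and let $p'(x_0)$ have closed range. If it is surjective, case (a) gives [Malivert, Th. 3.6 (i)]. If it is not, that statement is satisfied by $\lambda^*=0$, $\mu^*=0$ and any $\nu^*\ne0$ annihilating the range. The nontriviality condition in Theorem 3.2 (iii) excludes such triples.

Some regularity is needed for this, and also for [Malivert, Th. 3.6 (ii)] as it is printed. For $f(x)=x$ and $p(x)=x^2$ on $\mathbf R$, the range of $p'(0)$ is a direct factor, but no multiplier has $\lambda^*\ne0$.

If (R1) is assumed outright, as in [Malivert, Th. 3.5], Fréchet differentiability of $p$ at $x_0$ is enough. Lemmas 1.2 and 3.1, with $L=\ker p'(x_0)$, then give the multiplier rule of that theorem without its direct factor hypothesis.

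**4. Optimality of the constants.** In both examples below, $X$ is the product of $\mathbf R$ and a sequence space. We take $x=(t,u)$, $x_0=0$, $f(t,u)=t$, and the only constraint is $p(x)=0$, with $p$ of class $C^1$. We shall check that:

(A) $p(0)=0$, and $p(t,u)=0$ implies $t=0$;

(B) condition (R3) holds, and every element of $M^0$ vanishes at $(1,0)$.

By (A), the origin is a minimum. Here $\mu^*=0$, and (3.1) means that $\lambda^*f+\xi=0$. By (B), evaluation at $(1,0)$ gives $\lambda^*=0$, and then $\xi=0$. So conclusions (i) and (iii) of Theorem 3.2 both fail. The constructions are inspired by the differential equations without solutions of [Dieudonné] and [Yorke].

**4.1 EXAMPLE.** *The rule can fail for two scalar equations when $\theta(x_0)=1/2$.* Let $\mathbf c$ be the space of convergent sequences, and give $X=\mathbf R\times\mathbf c$ the norm $\max(|t|,\|u\|_\infty)$. Put $p=(\ell,s)$, where
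$$\ell(t,u)=\lim_nu_n,\qquad s(t,u)=\sum_{n\ge1}2^{-n}\bigl[(t^2-u_n-1/n)^+\bigr]^2.$$
The series and its termwise derivative converge uniformly on bounded sets, so $p$ is of class $C^1$. Also $p(0)=0$ and $s'(0)=0$. If $p(t,u)=0$, then $u_n\ge t^2-1/n$ for all $n$ and $u_n\to0$, so $t=0$. This is (A).

If $s'(x)=0$, then $M(x,0)=\mathbf R\ell$. Otherwise $s'(x)$ is a nonzero multiple of the functional
$$\psi_x(t',v)=\sum_n\pi_nv_n-2tt',$$
where $\pi_n\ge0$, $\sum\pi_n=1$, and $\pi_n=0$ unless $1/n<t^2+\|u\|_\infty$. The elements of $M(x,0)$ are then $\xi=\alpha\ell+\beta\psi_x$. The usual description of $\mathbf c^*$ gives
$$\|\xi\|=|\alpha|+|\beta|(1+2|t|).$$
Along a bounded net, $\alpha$ and $\beta$ are therefore bounded. Moreover $\psi_x\to\ell$ weak\* as $x\to0$. Hence $\widehat M=\mathbf R\ell=M^0$, which is (B).

Let $e=(0,(1,1,\dots))$, so that $\xi e=\alpha+\beta$. If $\|\xi\|\le1$ and $|\xi e|\le\varepsilon$, then $|\beta|\le(1+\varepsilon)/2$. Since $\alpha\ell\in M_1(x,0)$,
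$$\operatorname{dist}(\xi,M_1(x,0))\le\tfrac12(1+\varepsilon)(1+2|t|).$$
Thus $\theta(0)\le1/2$. As the rule fails, Theorem 3.2 shows that $\theta(0)=1/2$.

**4.2 EXAMPLE.** *In a Hilbert space the rule can fail for one scalar equation when $\theta(x_0)=1$.* Let $X=\mathbf R\times\ell^2$ with its Hilbert norm. Let $R_n$ be the orthogonal projection of $\ell^2$ onto the coordinates of index at least $n$. Fix $a\in\ell^2$ with no zero coordinate and put $d_n=\|R_na\|^2$. Take a smooth function $\varphi:\mathbf R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Define
$$s_n(t,u)=\frac{\|R_n(u+a)\|^2-t^4}{d_n},\qquad p(x)=\sum_{n\ge1}2^{-n}d_n\,\varphi(s_n(x)).$$
As in the first example, $p$ is of class $C^1$. Its gradient is
$$\nabla p(x)=\sum_{n\ge1}2^{-n}\varphi'(s_n(x))\,\bigl(-4t^3,\ 2R_n(u+a)\bigr).$$
Since $s_n(0)=1$, we have $p(0)=0$ and $M^0=\{0\}$. If $t\ne0$, then $s_n(x)<0$ for large $n$, so $p(x)>0$. This is (A).

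Call $n$ active at $x$ if $\varphi'(s_n(x))\ne0$. Let $\xi=(\xi_1,\xi_2)$ be a nonzero multiple of $\nabla p(x)$ with $\|\xi\|\le1$. Each fixed index is inactive near the origin. Hence each fixed coordinate of $\xi_2$ vanishes when $x$ is close enough to $0$.

We claim that $|\xi_1|\le2|t|$. This is clear if $t=0$. If $t\ne0$, every active index satisfies $\|R_n(u+a)\|>t^2$, so there is a largest one, say $m$. Put
$$w=\frac{2t^3\,R_m(u+a)}{\|R_m(u+a)\|^2}.$$
Then $\|w\|\le2|t|$, and $\langle R_n(u+a),w\rangle=2t^3$ for all $n\le m$. Thus $p'(x)(1,w)=0$, and $|\xi_1|=|\langle\xi_2,w\rangle|\le2|t|$.

Every bounded net of linearized normals therefore tends weakly to $0$ as $x\to0$, which is (B). As the rule fails, Theorem 3.2 gives $\theta(0)=1$. In particular, cone continuity (R3) alone, which is a constraint qualification in finite dimension, is not one in an infinite dimensional Hilbert space.
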